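\documentclass[a4paper,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Lx}{L_{\otimes}}

\begin{document}

\title{Distributed Time-Varying Optimization from Cost Values and Distances with Almost Sure Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note shows that a group of agents can track the minimizer of a sum of time-varying costs exactly, and at bounded speed, without sensing any direction. Each agent samples only the value of its own cost and its distances to its neighbors. It sends no message and knows no constant of the problem. We assume a fixed connected undirected graph, noise-free synchronous samples, and smooth costs that are fixed in advance and vary in a Lipschitz way. Only their sum has to be strongly convex, and only about its minimizer. If the $n$-th sampling interval $\tau_n$ is nonincreasing, $n\tau_n$ is nondecreasing and $\tau_n\ln n\to0$, then from every initial state the error is almost surely $O((\tau_n\ln n)^{1/3})$. We then prove that, among such schedules, both the rate and the condition $\tau_n\ln n\to0$ are sharp for bounded-speed algorithms that use cost values, even centralized ones, and that no deterministic algorithm of this kind always converges. The results extend a theorem of Jiang, Wu and Wang, which needs gradients, their time derivatives, Hessians, relative positions, communication and known global constants.
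\end{abstract}

\section{Introduction}
In distributed time-varying optimization, each agent holds a cost that changes with its environment, and all agents have to follow the minimizer of the sum. Most algorithms for this task rely on vector measurements. Simple robots often have scalar sensors only. A radio, for example, reports a signal strength and a range, but neither a gradient nor a bearing. Directions must then be learned by moving. This is delicate when speed is limited, because the environment changes the reading as fast as the robot's own motion does.

Exact tracking is usually obtained by combining nonsmooth consensus with a feedforward term built from the Hessian and the time derivative of the gradient \cite{Ren17,Sun23}. Our starting point is the result of Jiang, Wu and Wang \cite[Theorem 1]{JWW}. For quadratic costs whose sum is strongly convex, they prove global asymptotic convergence with bounded inputs, although the local Hessians may be different, indefinite and time-varying. Each of their agents needs its gradient, the time derivative of that gradient, its Hessian and the relative positions of its neighbors. It transmits a matrix continuously. The gains depend on the number of agents, the convexity modulus and a bound on the variation of the Hessians. No rate is given.

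Less is known when only cost values are available. The cooperative schemes in \cite{Michael22,LiHuang26} reach a neighborhood of a moving optimum. The recent one \cite{LiHuang26} uses strongly convex local costs, several evaluations at the same instant and relative position vectors. Unbiased extremum seeking \cite{Yilmaz24} tracks a moving optimum exactly, with an input whose amplitude grows without bound. That approach is carried over to networks in \cite{LiES25}. Distance measurements alone have been used to reach static formations \cite{Cao11,Suttner18}. We know of no published result that gives exact distributed tracking from cost values and distances.

We obtain such a result by joining a random probing estimator to a momentum optimizer. Under the assumptions of Section \ref{sec.problem}, the contributions are as follows. (i) Global exact tracking with bounded inputs holds almost surely without derivatives, bearings, messages, a common coordinate frame or knowledge of any problem constant (Theorem \ref{thm.main}). The costs need not be quadratic, and even their sum may be nonconvex. (ii) For regular sampling schedules we find the best almost sure rate, including its logarithmic factor, and we show that the task is solvable if and only if the sampling frequency outgrows $\ln t$ (Theorem \ref{thm.lower} and Corollary \ref{cor.iff}). (iii) Compared with \cite{JWW}, value measurements bring two new requirements: the additive offsets of the costs must be Lipschitz in time, and the algorithm is randomized. We prove that randomization is unavoidable. Both requirements disappear when gradients and relative positions are measured, so the convergence statements of \cite{JWW} are recovered with less information (Corollary \ref{cor.vector}).

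Several ingredients are borrowed. Gradient estimation by random perturbation is classical \cite{Spall92,Flaxman05}, and its immunity to disturbances that are independent of the perturbation is exploited in \cite{Granichin15}. A random move followed by its reversal appears in broadcast control \cite{Azuma13}. We also use the penalty view of consensus \cite{Yuan16} and the heavy-ball method \cite{Polyak64}. The cube-root balance between drift and noise is known for stochastic gradient oracles \cite{Besbes15,Cutler23}. The main difficulty here is that the consensus penalty becomes infinitely stiff while it is itself observed only through random probes, and the speed must nevertheless stay bounded.

{\bf Notations.} The Euclidean norm is $|\cdot|$, the vector of $N$ ones is $1_N$, and $A_\otimes=A\otimes I_m$. The pseudoinverse of $A$ is $A^\dagger$. Bold letters are vectors in $\R^{Nm}$ stacked over the agents. The symbol $\nabla$ is the gradient in the decision variable. We abbreviate ``almost surely'' to a.s.

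\section{Preliminaries and Problem Statement}\label{sec.problem}
\subsection{Preliminaries}
Let $\mathcal G=(\mathcal N,\mathcal E)$ be the sensing graph, with $\mathcal N=\{1,\dots,N\}$, $N\ge2$, neighbor sets $\mathcal N_i$ and Laplacian $L$.

\begin{assumption}\label{as.graph}
(Connectivity) $\mathcal G$ is a fixed connected undirected graph.
\end{assumption}

Thus the kernel of $L$ is spanned by $1_N$, and its second smallest eigenvalue $\lambda_2$ is positive.

Let $\xi$ and $b$ be uniformly distributed on the unit sphere and the unit ball of $\R^m$, respectively. For a locally Lipschitz $\varphi:\R^m\to\R$ and $\delta>0$, the divergence theorem gives the identity used in \cite{Flaxman05},
\begin{equation}\label{eq.sphere}
\frac m\delta\,\E[\varphi(a+\delta\xi)\,\xi]=\E[\nabla\varphi(a+\delta b)].
\end{equation}

\subsection{Problem Definition}
Agent $i$ obeys $\dot x_i=u_i$ in $\R^m$ and has a cost $f_i(x_i,t)$, differentiable in $x_i$. The costs are deterministic functions, so they do not react to the random choices of the agents. The goal is to achieve $x_i(t)-r^*(t)\to0$ with bounded inputs, where $r^*(t)$ solves
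\begin{equation}\label{eq.problem}
\min_{r\in\R^m}f(r,t)=\sum_{i\in\mathcal N}f_i(r,t).
\end{equation}

\begin{assumption}\label{as.convex}
(Strong convexity about one point) There are $\mu>0$ and points $r^*(t)$ such that, for all $r$ and $t\ge0$,
\[
(r-r^*(t))^\top\nabla f(r,t)\ge\mu|r-r^*(t)|^2 .
\]
\end{assumption}

\begin{assumption}\label{as.reg}
(Regularity) There is $K>0$ such that, for all $i\in\mathcal N$, $a,a'\in\R^m$ and $t,t'\ge0$,
\begin{enumerate}[(a)]
\item $|\nabla f_i(0,t)|\le K$, $|\nabla f_i(a,t)-\nabla f_i(a',t)|\le K|a-a'|$;
\item $|\nabla f_i(a,t)-\nabla f_i(a,t')|\le K(1+|a|)|t-t'|$;
\item $|f_i(0,t)-f_i(0,t')|\le K|t-t'|$.
\end{enumerate}
\end{assumption}

None of $\mu$, $K$, $N$ and $\lambda_2$ is known to the agents. Integrating Assumption \ref{as.convex} along rays shows that $r^*(t)$ is the unique minimizer, so $\nabla f(r^*(t),t)=0$. The assumption also gives $\mu|r-r^*(t)|\le|\nabla f(r,t)|$. Taking $r=0$ and $r=r^*(t')$ yields
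\begin{equation}\label{eq.rstar}
\begin{aligned}
|r^*(t)|&\le NK/\mu,\\
|r^*(t)-r^*(t')|&\le (NK/\mu)(1+NK/\mu)|t-t'|.
\end{aligned}
\end{equation}

\begin{remark}\label{rem.class}
Theorem 1 of \cite{JWW} concerns the costs
\begin{equation}\label{eq.quad}
f_i(a,t)=\tfrac12a^\top H_i(t)a+R_i^\top(t)a+d_i(t),
\end{equation}
where $H_i,\dot H_i,R_i,\dot R_i$ are bounded and $\sum_iH_i$ is uniformly positive definite. They satisfy Assumptions \ref{as.convex} and \ref{as.reg}(a),(b). So do the non-quadratic costs of \cite[Corollary 1]{JWW}, whose perturbation terms are taken to be bounded in that proof. The square integrability of those terms is not needed here. Assumption \ref{as.reg}(c) says that $d_i$ is Lipschitz.
\end{remark}

Time is divided into rounds $n=1,2,\dots$ common to all agents, with
\[
t_1=0,\qquad t_n'=t_n+\tau_n,\qquad t_{n+1}=t_n+2\tau_n .
\]
Write $x_{i,n}=x_i(t_n)$. At time $t_n$, agent $i$ reads the scalars
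\[
y_{i,n}=f_i(x_{i,n},t_n),\qquad \ell_{ij,n}=|x_{i,n}-x_{j,n}|,\quad j\in\mathcal N_i .
\]
At time $t_n'$ it reads the current values $y_{i,n}'$ and $\ell_{ij,n}'$ of the same quantities. It receives nothing else.

\begin{assumption}\label{as.sample}
(Regular schedule) The sequence $\tau_n>0$ is nonincreasing, and $n\tau_n$ is nondecreasing.
\end{assumption}

This covers $\tau_n=\tau_1n^{-a}$ for $0\le a\le1$. It implies $\tau_n\ge\tau_1/n$, so $t_n\to\infty$ and the sampling instants do not accumulate.

\section{Design Based on Probing and Momentum}
All gains are determined by the schedule:
\[
\epsilon_n=(\tau_n\ln(n+1))^{1/3},\qquad \gamma_n=\tau_n/\epsilon_n .
\]
We put $\epsilon(t)=\epsilon_n$ on $[t_n,t_{n+1})$. The agents will descend the potential
\[
\Phi_n(\bx)=F(\bx,t_n)+\frac{\bx^\top\Lx\bx}{2\epsilon_n},\qquad F(\bx,t)=\sum_{i\in\mathcal N}f_i(x_i,t).
\]

\subsection{Probing Estimator}
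Fix any $\rho>0$. In round $n$, agent $i$ draws $\xi_{i,n}$ uniformly from the unit sphere, independently of all other draws, and applies
\begin{align}
u_i(t)&=s_{i,n}\xi_{i,n},\qquad t\in[t_n,t_n'),\label{eq.probe}\\
s_{i,n}&=\max\Big\{\rho,\ \sqrt{\epsilon_n}\,|x_{i,n}-x_i(0)|,\ \max_{j\in\mathcal N_i}\ell_{ij,n}\Big\}.\label{eq.s}
\end{align}
The displacement in \eqref{eq.s} is the integral of the agent's own input. At time $t_n'$ the agent forms
\begin{multline}\label{eq.g}
g_{i,n}=\frac{m\,\xi_{i,n}}{\tau_ns_{i,n}}\Big[y_{i,n}'-y_{i,n}\\
+\frac1{\epsilon_n}\sum_{j\in\mathcal N_i}\ell_{ij,n}(\ell_{ij,n}'-\ell_{ij,n})\Big].
\end{multline}

The last two entries of \eqref{eq.s} act only in the transient, and they are what makes our proof global. The drift of $f_i$ can grow quadratically with $|x_i|$, and the second entry reduces its effect on $g_{i,n}$ to linear growth. The third entry does the same for the probes of the neighbors.

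In Sections III and IV and their proofs we assume $\epsilon_n\to0$. The letters $c,C$ denote positive constants that may change from line to line and depend only on $m,\mathcal G,\mu,K,\rho,\tau_1$. ``Large $n$'' means beyond a deterministic index, which may also depend on the schedule and on $\bx(0)$. Let $\F_n$ be generated by the draws of rounds $1,\dots,n-1$, and let $\bar\ell_n=\max_{(i,j)\in\mathcal E}\ell_{ij,n}$.

\begin{lemma}\label{lem.est}
Suppose Assumptions \ref{as.graph} and \ref{as.reg} hold, $\epsilon_n\to0$, and $\bx_n$ is $\F_n$-measurable. For large $n$,
\begin{gather}
\big|\E[\bg_n\,|\,\F_n]-\nabla\Phi_n(\bx_n)\big|\le C\gamma_n(1+|\bx_n|),\label{eq.bias}\\
|\bg_n|\le C\Big(1+|\bx_n|+\frac{\bar\ell_n}{\epsilon_n}+\min\Big\{|\bx_n|^2,\frac{|\bx_n|}{\sqrt{\epsilon_n}}\Big\}\Big).\label{eq.size}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{app.est}.
\end{proof}

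\subsection{Momentum Optimizer}
In the second half of the round, the agent reverses its probe and takes a step:
\begin{align}
u_i(t)&=-s_{i,n}\xi_{i,n}-v_{i,n}/\epsilon_n,\qquad t\in[t_n',t_{n+1}),\label{eq.move}\\
v_{i,n+1}&=(1-\gamma_n)v_{i,n}+\gamma_ng_{i,n},\label{eq.v}
\end{align}
where $v_{i,1}\in\R^m$ is arbitrary. Hence $\bx_{n+1}=\bx_n-\gamma_n\bv_n$. By induction, $\bx_n$ and $\bv_n$ are $\F_n$-measurable, and for each fixed $n$ they are bounded by a deterministic number.

The filter \eqref{eq.v} is there to limit the speed. The fluctuation of $g_{i,n}$ need not vanish, so using it in \eqref{eq.move} in place of $v_{i,n}$ could produce speeds of order $1/\epsilon_n$. We will show that $v_{i,n}=O(\epsilon_n)$.

\begin{remark}
The distribution of $\xi_{i,n}$ is rotation invariant, and all measurements are scalars. Each agent can therefore run \eqref{eq.probe}--\eqref{eq.v} in a fixed orthonormal frame of its own.
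\end{remark}

\section{Convergence Analysis}
Both $\tau_n/\tau_{n+1}$ and $\ln(n+2)/\ln(n+1)$ lie in $[1,1+1/n]$, and $1/n\le\tau_n/\tau_1$. Thus, for large $n$,
\begin{equation}\label{eq.gains}
\begin{gathered}
\tau_n=\gamma_n\epsilon_n,\qquad \gamma_n=\frac{\epsilon_n^2}{\ln(n+1)}\le\epsilon_n^2\le1,\\
|\ln(\epsilon_{n+1}/\epsilon_n)|\le C\tau_n .
\end{gathered}
\end{equation}

Let $\br_n=1_N\otimes r^*(t_n)$ and $\bq_n=\nabla F(\br_n,t_n)$. The blocks of $\bq_n$ sum to zero, so $\Lx\Lx^\dagger\bq_n=\bq_n$. By \eqref{eq.rstar} and Assumption \ref{as.reg}(a),(b), the vectors $\br_n$ and $\bq_n$ are bounded by $C$ and change by at most $C\tau_n$ in round $n$. The agents have to remain slightly apart in order to balance their individual gradients. We therefore measure the error from a shifted point,
\[
\bx_n^\circ=\br_n-\epsilon_n\Lx^\dagger\bq_n,\qquad \bz_n=\bx_n-\bx_n^\circ,
\]
and use a norm and a potential adapted to the stiff penalty:
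\begin{align*}
\|\bz\|_n^2&=|\bz|^2+\bz^\top\Lx\bz/\epsilon_n,\\
\Psi_n(\bz)&=F(\br_n+\bz,t_n)-F(\br_n,t_n)-\bq_n^\top\bz+\frac{\bz^\top\Lx\bz}{2\epsilon_n}.
\end{align*}
For large $n$ we have $\|\bz\|_n\le C|\bz|/\sqrt{\epsilon_n}$. Since $\Lx\bx_n^\circ=-\epsilon_n\bq_n$ and $\nabla F$ is $K$-Lipschitz,
\begin{equation}\label{eq.shift}
|\nabla\Phi_n(\bx_n)-\nabla\Psi_n(\bz_n)|\le K|\bx_n^\circ-\br_n|\le C\epsilon_n .
\end{equation}
In the new norm, the potential is well conditioned uniformly in $n$.

\begin{lemma}\label{lem.pot}
Suppose Assumptions \ref{as.graph}, \ref{as.convex}, \ref{as.reg}(a),(b) and \ref{as.sample} hold and $\epsilon_n\to0$. For large $n$ and all $\bz,\bw$,
\begin{gather}
\bz^\top\nabla\Psi_n(\bz)\ge c\|\bz\|_n^2,\label{eq.p1}\\
|\bw^\top\nabla\Psi_n(\bz)|\le C\|\bw\|_n\|\bz\|_n,\label{eq.p2}\\
c\|\bz\|_n^2\le\Psi_n(\bz)\le C\|\bz\|_n^2,\label{eq.p3}\\
\Psi_n(\bz+\bw)\le\Psi_n(\bz)+\bw^\top\nabla\Psi_n(\bz)+C\|\bw\|_n^2,\label{eq.p4}\\
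|\Psi_{n+1}(\bz)-\Psi_n(\bz)|\le C\tau_n(|\bz|+\|\bz\|_n^2),\label{eq.p5}\\
\|\bx_{n+1}^\circ-\bx_n^\circ\|_n\le C\tau_n .\label{eq.p6}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{app.pot}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm.main}
Suppose Assumptions \ref{as.graph}--\ref{as.sample} hold and $\tau_n\ln n\to0$. Apply \eqref{eq.probe}--\eqref{eq.v} with any $\rho>0$. There is a constant $C_*$, depending only on $m,\mathcal G,\mu,K,\rho,\tau_1$, with the following property. For all initial values $\bx(0)$ and $\bv_1$, a.s.\ every input $u_i$ is bounded on $[0,\infty)$ and
\begin{equation}\label{eq.main}
\limsup_{t\to\infty}\frac{|x_i(t)-r^*(t)|}{\epsilon(t)}\le C_*,\qquad
\limsup_{t\to\infty}|u_i(t)|\le C_* .
\end{equation}
In particular, $x_i(t)-r^*(t)\to0$ a.s.\ for all $i\in\mathcal N$.
\end{theorem}
\begin{proof}
See Appendix \ref{app.main}.
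\end{proof}

The proof uses the usual heavy-ball energy, built on $\Psi_n$. The distance probes perturb this energy by a noise proportional to the energy itself. Its logarithm, however, has small martingale increments, which lets us treat the transient and the limiting behavior in one argument. Note that $C_*$ is not a speed limit chosen by the designer, and that the peak speed in the transient depends on the initial state and on the draws.

\section{Extensions: Lower Bounds and Vector Measurements}
\subsection{Optimality of the Rate and of the Sampling Condition}
Fix $m$, the graph, the initial positions and the schedule. A \emph{value-based algorithm} is a measurable rule that, at each instant $t_n$ and $t_n'$, chooses bounded inputs for all agents up to the next such instant. It may use a random seed, the past positions of all agents and all cost values sampled so far. It is thus allowed to be centralized, and \eqref{eq.probe}--\eqref{eq.v} is a special case.

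Let $\mathcal Q$ be the class of problems \eqref{eq.quad} with $H_i=I_m$, $|R_i|\le1$, $|\dot R_i|\le1$ and $1$-Lipschitz $d_i$. These problems satisfy Assumptions \ref{as.convex} and \ref{as.reg}.

\begin{theorem}\label{thm.lower}
Suppose Assumption \ref{as.sample} holds, and fix a value-based algorithm.
\begin{enumerate}[(1)]
\item If $\tau_n\ln n\to0$, there is a problem in $\mathcal Q$ on which, a.s., $u_1$ is unbounded or $\limsup_{t\to\infty}|x_1(t)-r^*(t)|/\epsilon(t)>0$.
\item If $\tau_n\ln n\not\to0$, there is a problem in $\mathcal Q$ on which, a.s., $u_1$ is unbounded or $x_1(t)-r^*(t)\not\to0$.
\item If the algorithm is deterministic, then, whatever the schedule, there is a problem in $\mathcal Q$ on which $u_1$ is unbounded or $x_1(t)-r^*(t)\not\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app.lower}.
\end{proof}

So neither communication, nor position sensors, nor knowledge of the constants improves the order of the error in Theorem \ref{thm.main}. The two theorems together give the next statement.

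\begin{corollary}\label{cor.iff}
Suppose Assumptions \ref{as.graph} and \ref{as.sample} hold. There is a value-based algorithm that a.s.\ achieves exact tracking with bounded inputs on every problem satisfying Assumptions \ref{as.convex} and \ref{as.reg} if and only if $\tau_n\ln n\to0$. In that case an a.s.\ error $O(\epsilon(t))$ can be guaranteed with bounded inputs, and an error $o(\epsilon(t))$ cannot.
\end{corollary}

Because $2n\tau_n\le t_{n+1}\le2n\tau_1$, the condition is equivalent to $\tau_n\ln t_{n+1}\to0$. In words, the sampling frequency must outgrow $\ln t$.

\subsection{Vector Measurements}
\begin{corollary}\label{cor.vector}
Suppose Assumptions \ref{as.graph}, \ref{as.convex}, \ref{as.reg}(a),(b) and \ref{as.sample} hold and $\tau_n\ln n\to0$. Replace \eqref{eq.s} and \eqref{eq.g} by $s_{i,n}=0$ and
\[
g_{i,n}=\nabla f_i(x_{i,n},t_n)+\frac1{\epsilon_n}\sum_{j\in\mathcal N_i}(x_{i,n}-x_{j,n}).
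\]
The resulting deterministic algorithm has bounded inputs and satisfies \eqref{eq.main} for all initial values.
\end{corollary}
\begin{proof}
Assumption \ref{as.reg}(c) and Lemma \ref{lem.est} enter Appendix \ref{app.main} only through \eqref{eq.noise}. Now $\bg_n=\nabla\Phi_n(\bx_n)$, so \eqref{eq.noise} holds with $\zeta_n=0$ by \eqref{eq.shift}. The rest of that proof applies on a one-point probability space, with $s_{i,n}=0$ in its last step.
\end{proof}

By Remark \ref{rem.class}, this covers the problems of \cite[Theorem 1 and Corollary 1]{JWW}, with arbitrary $d_i$ and without Hessians, time derivatives, messages or known constants. We do not claim that the rate is optimal for these richer measurements.

\section{Examples}
Both examples are analytical.

{\bf Example 1.} Let $N=2$, $m=1$, $w=a-\cos t$, and
\begin{align*}
f_1(a,t)&=(1+2\sin t)w^2+a,\\
f_2(a,t)&=-2w^2\sin t+3\sin^2w-a .
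\end{align*}
The sum $w^2+3\sin^2w$ has second derivative $2+6\cos2w$, so it is nonconvex at every instant and \cite{JWW} does not apply. Since $(\sin\theta)/\theta\ge-1/\pi$, we have $w\nabla f\ge(2-6/\pi)w^2$. Assumptions \ref{as.convex} and \ref{as.reg} hold, and Theorem \ref{thm.main} gives $x_i(t)-\cos t\to0$ a.s.

{\bf Example 2.} For $\tau_n=n^{-p/(p+1)}$ with $p>0$, the sampling frequency has order $t^p$, and the error is a.s.\ $O((t^{-p}\ln t)^{1/3})$. For $\tau_n=\tau_1/n$ we have $t_n=2\tau_1\ln n+O(1)$, and the error is a.s.\ $O(t^{1/3}e^{-t/(6\tau_1)})$. Any exponential rate is therefore attainable with bounded inputs, at the price of an exponentially growing sampling frequency.

\section{Conclusion}
Under Assumptions \ref{as.graph}--\ref{as.sample}, cost values and distances suffice for global exact tracking at bounded speed precisely when $\tau_n\ln n\to0$, and the best almost sure rate is $(\tau_n\ln n)^{1/3}$. The result concerns single integrators with a common clock and exact readings. It does not bound accelerations, and the dependence of $C_*$ on the dimension and the graph has not been optimized.

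\appendix

\subsection{An Auxiliary Lemma}
The following lemma is an exponential drift argument in the spirit of \cite{Hajek82}.

\begin{lemma}\label{lem.drift}
Let $c_1,c_2>0$, and let $\gamma_n,\theta_n$ be positive deterministic sequences tending to zero with $\sum_n\gamma_n=\infty$. For all large $n$, let $W_n\ge0$ be $\F_n$-measurable, let $D_n$ be $\F_{n+1}$-measurable with $\E[D_n|\F_n]=0$, and suppose
\begin{gather*}
W_{n+1}\le(1-c_1\gamma_n)W_n+c_2\gamma_n+D_n,\\
|D_n|\le c_2\sqrt{\frac{\gamma_n}{\ln(n+1)}}\,\big(\sqrt{W_n}+\theta_nW_n\big).
\end{gather*}
Then $\limsup_nW_n\le2e^2A$ a.s., where $A=\max\{2c_2,8c_2^2\}/c_1$.
\end{lemma}
\begin{proof}
Put $U_n=A+W_n$ and $M_n=D_n/U_n$. Since $\sqrt{W_n}/U_n\le1/(2\sqrt A)$ and $\theta_n\to0$, for large $n$ we have
\[
|M_n|\le\kappa_n:=c_2\sqrt{\frac{\gamma_n}{A\ln(n+1)}} .
\]
Concavity of the logarithm gives
\begin{equation}\label{eq.log}
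\ln U_{n+1}\le\ln U_n+\gamma_n\frac{c_2-c_1W_n}{U_n}+M_n .
\end{equation}
If $W_n\ge A$, then $c_2-c_1W_n\le-c_1W_n/2\le-c_1U_n/4$. If $W_n<A$ and $n$ is large, then \eqref{eq.log} gives $\ln U_{n+1}\le\ln(2A)+1$.

Fix a large $l$ and set $\lambda=2\ln(l+1)$. For $n\ge l$, Hoeffding's lemma gives
\[
\E[e^{\lambda M_n}|\F_n]\le e^{\lambda^2\kappa_n^2/2}\le e^{\lambda c_2^2\gamma_n/A}\le e^{\lambda c_1\gamma_n/8}.
\]
With $S_{l,n}=\sum_{k=l}^{n-1}(M_k-c_1\gamma_k/8)$, the process $e^{\lambda S_{l,n}}$ is thus a nonnegative supermartingale starting at $1$. By the maximal inequality, $\sup_{n\ge l}S_{l,n}>1$ has probability at most $(l+1)^{-2}$. By the Borel--Cantelli lemma, there is a.s.\ a large $l_0$ such that $S_{l,n}\le1$ whenever $n\ge l\ge l_0$. If in addition $W_k\ge A$ for $l\le k<n$, summing \eqref{eq.log} yields
\begin{equation}\label{eq.excursion}
\ln U_n\le\ln U_l+1-\frac{c_1}8\sum_{k=l}^{n-1}\gamma_k .
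\end{equation}
Since $U_n\ge A$ and $\sum\gamma_k=\infty$, some $l_1\ge l_0$ has $W_{l_1}<A$. For $n>l_1$, let $l-1$ be the last index before $n$ with $W_{l-1}<A$. Then $\ln U_l\le\ln(2A)+1$, and \eqref{eq.excursion} gives $U_n\le2e^2A$.
\end{proof}

\subsection{Proof of Lemma \ref{lem.est}}\label{app.est}
Condition on $\F_n$, drop the index $n$, and put $\delta_i=\tau s_i$. Take $n$ so large that $\epsilon\le1$, $\tau\le1$ and $\sqrt\epsilon\,|x_i(0)|\le\rho$ for all $i$. Then \eqref{eq.s} gives, for $j\in\mathcal N_i$,
\begin{equation}\label{eq.sbounds}
s_i\le\rho+2|\bx|,\qquad \sqrt\epsilon\,|x_i|\le2s_i,\qquad s_j\le3s_i+\bar\ell .
\end{equation}
The last bound follows from $|x_j-x_j(0)|\le|x_i-x_i(0)|+\ell_{ij}+|x_i(0)|+|x_j(0)|$.

{\em (1) The mean.} The terms of \eqref{eq.g} that contain no primed reading have mean zero, since $\E\xi_i=0$. By \eqref{eq.sphere},
\[
\frac m{\delta_i}\E[y_i'\xi_i]=\E[\nabla f_i(x_i+\delta_ib,t_n')],
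\]
which is within $K\delta_i+K\tau(1+|x_i|)$ of $\nabla f_i(x_i,t_n)$.

For $j\in\mathcal N_i$, put $a=x_i-x_j$ and $w=\delta_ib-\delta_j\xi_j$, with $b$ independent of $\xi_j$. Apply \eqref{eq.sphere} to the Euclidean norm, conditionally on $\xi_j$. This gives
\[
\frac m{\delta_i}\E[\ell_{ij}\ell_{ij}'\xi_i]=\E\Big[|a|\frac{a+w}{|a+w|}\Big],
\]
where $a+w\neq0$ a.s. The vector in the last bracket is at distance $\big||a|-|a+w|\big|\le|w|$ from $a+w$. Hence it is within $2(\delta_i+\delta_j)$ of $a$.

The $i$-th block of $\nabla\Phi_n(\bx)$ is $\nabla f_i(x_i,t_n)+\epsilon^{-1}\sum_{j\in\mathcal N_i}(x_i-x_j)$. Each $\delta_j$ is at most $C\tau(1+|\bx|)$, and $\tau\le\tau/\epsilon=\gamma$. This proves \eqref{eq.bias}.

{\em (2) The size.} Integrating Assumption \ref{as.reg}(b) from $0$ to $x_i$ and adding (c) gives
\[
|f_i(x_i,t_n')-f_i(x_i,t_n)|\le K\tau(1+|x_i|)^2 .
\]
Together with Assumption \ref{as.reg}(a), this yields
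\[
\frac{|y_i'-y_i|}{\delta_i}\le K(1+|x_i|+\delta_i)+\frac{K(1+|x_i|)^2}{s_i}.
\]
By $s_i\ge\rho$ and \eqref{eq.sbounds}, $|x_i|^2/s_i\le\min\{|x_i|^2/\rho,\,2|x_i|/\sqrt\epsilon\}$. Next, $|\ell_{ij}'-\ell_{ij}|\le\delta_i+\delta_j$ and $\ell_{ij}\le s_i$, so \eqref{eq.sbounds} gives
\[
\frac{\ell_{ij}|\ell_{ij}'-\ell_{ij}|}{\delta_i}\le\ell_{ij}\Big(1+\frac{s_j}{s_i}\Big)\le4\ell_{ij}+\frac{\ell_{ij}}{s_i}\bar\ell\le5\bar\ell .
\]
Inserting these bounds in \eqref{eq.g} proves \eqref{eq.size}.

\subsection{Proof of Lemma \ref{lem.pot}}\label{app.pot}
Let $G_n(\bz)=\nabla F(\br_n+\bz,t_n)-\bq_n$. This map is $K$-Lipschitz and vanishes at zero, and
\[
\nabla\Psi_n(\bz)=G_n(\bz)+\Lx\bz/\epsilon_n .
\]
This gives \eqref{eq.p4} and, by the Cauchy--Schwarz inequality for $\Lx$, also \eqref{eq.p2}.

Write $\bz=\bar\bz+\be$, where $\bar\bz=1_N\otimes a$ and the blocks of $\be$ sum to zero. Assumption \ref{as.convex} gives
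\[
\bar\bz^\top G_n(\bar\bz)=a^\top\nabla f(r^*(t_n)+a,t_n)\ge\frac\mu N|\bar\bz|^2 .
\]
Consequently,
\begin{align*}
\bz^\top G_n(\bz)&\ge\frac\mu N|\bar\bz|^2-2K|\bar\bz||\be|-K|\be|^2\\
&\ge\frac\mu{2N}|\bz|^2-C|\be|^2 .
\end{align*}
Since $\bz^\top\Lx\bz\ge\lambda_2|\be|^2$, half of $\bz^\top\Lx\bz/\epsilon_n$ absorbs the last term for large $n$. This proves \eqref{eq.p1}. Then \eqref{eq.p3} follows from \eqref{eq.p1}, \eqref{eq.p2} and $\Psi_n(\bz)=\int_0^1\bz^\top\nabla\Psi_n(\theta\bz)\,d\theta$.

Assumption \ref{as.reg}(a),(b) and \eqref{eq.rstar} give $|G_{n+1}(\bz)-G_n(\bz)|\le C\tau_n(1+|\bz|)$. By \eqref{eq.gains}, $|\epsilon_{n+1}^{-1}-\epsilon_n^{-1}|\le C\tau_n/\epsilon_n$. The same integral formula now yields \eqref{eq.p5}.

Finally, $\br_{n+1}-\br_n$ lies in the kernel of $\Lx$, so $\|\br_{n+1}-\br_n\|_n\le C\tau_n$. Also $|\epsilon_{n+1}\bq_{n+1}-\epsilon_n\bq_n|\le C\epsilon_n\tau_n$. With $\|\cdot\|_n\le C|\cdot|/\sqrt{\epsilon_n}$, this proves \eqref{eq.p6}.

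\subsection{Proof of Theorem \ref{thm.main}}\label{app.main}
Throughout, $n$ is large.

{\em (1) Error system.} Define $\Delta_n=\bx_{n+1}^\circ-\bx_n^\circ$ and
\[
b_n=\E[\bg_n|\F_n]-\nabla\Psi_n(\bz_n),\qquad \zeta_n=\bg_n-\E[\bg_n|\F_n].
\]
The closed loop reads
\begin{equation}\label{eq.loop}
\begin{aligned}
\bz_{n+1}-\bz_n&=-\gamma_n\bv_n-\Delta_n,\\
\bv_{n+1}-\bv_n&=\gamma_n\big(-\bv_n+\nabla\Psi_n(\bz_n)+b_n+\zeta_n\big).
\end{aligned}
\end{equation}
We have $|\bx_n|\le C+|\bz_n|$ and
\[
\bar\ell_n\le(\bx_n^\top\Lx\bx_n)^{1/2}\le C\epsilon_n+\sqrt{\epsilon_n}\,\|\bz_n\|_n .
\]
The minimum in \eqref{eq.size} is at most $C$ if $|\bz_n|\le1$, and at most $C|\bz_n|/\sqrt{\epsilon_n}$ otherwise. Lemma \ref{lem.est}, \eqref{eq.gains} and \eqref{eq.shift} therefore give
\begin{equation}\label{eq.noise}
|b_n|\le C\epsilon_n(1+|\bz_n|),\qquad |\zeta_n|\le C\Big(1+\frac{\|\bz_n\|_n}{\sqrt{\epsilon_n}}\Big).
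\end{equation}

{\em (2) Lyapunov estimate.} Let
\[
V_n=\Psi_n(\bz_n)+\tfrac14|\bv_n|^2+\tfrac14|\bz_n-\bv_n|^2 .
\]
By \eqref{eq.p3}, $V_n$ lies between $c$ and $C$ times $\|\bz_n\|_n^2+|\bv_n|^2$. Drop the index $n$, and denote the increments in \eqref{eq.loop} by $d\bz$ and $d\bv$. By \eqref{eq.p4}, $V_{n+1}-V_n\le\Lambda_1+\Lambda_2+\Lambda_3$, where
\begin{align*}
\Lambda_1&=d\bz^\top\big(\nabla\Psi(\bz)+\tfrac12(\bz-\bv)\big)+d\bv^\top\big(\bv-\tfrac12\bz\big),\\
\Lambda_2&=C(\|d\bz\|_n^2+|d\bv|^2),\\
\Lambda_3&=\Psi_{n+1}(\bz_{n+1})-\Psi_n(\bz_{n+1}).
\end{align*}

The part of $\Lambda_1$ that does not involve $\Delta$, $b$ or $\zeta$ equals
\[
-\frac\gamma2\big(|\bv|^2+\bz^\top\nabla\Psi(\bz)\big),
\]
which is at most $-c\gamma V$ by \eqref{eq.p1}. By \eqref{eq.p2}, \eqref{eq.p6}, \eqref{eq.noise} and $\tau=\gamma\epsilon$, the terms with $\Delta$ and $b$ contribute at most $C\gamma\epsilon(\sqrt V+V)$. The remaining term is $\tilde D_n=\gamma\zeta^\top(\bv-\bz/2)$. It satisfies
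\[
\E[\tilde D_n|\F_n]=0,\qquad|\tilde D_n|\le C\gamma\big(\sqrt V+V/\sqrt\epsilon\big).
\]

For $\Lambda_2$, we have $\|d\bz\|_n\le C\gamma(\sqrt{V/\epsilon}+\epsilon)$. By \eqref{eq.p2}, $|\nabla\Psi(\bz)|\le C\sqrt{V/\epsilon}$, so \eqref{eq.noise} gives $|d\bv|\le C\gamma(1+\sqrt{V/\epsilon})$. As $\gamma\le\epsilon^2$,
\[
\Lambda_2\le C\gamma^2(1+V/\epsilon)\le C\gamma\epsilon(\epsilon+V).
\]
The bound on $d\bz$ also gives $\|\bz_{n+1}\|_n\le C(\sqrt V+\epsilon)$. Hence $\Lambda_3\le C\gamma\epsilon(\epsilon+\sqrt V+V)$ by \eqref{eq.p5}. Altogether,
\[
V_{n+1}\le V-c\gamma V+C\gamma(\epsilon^2+\epsilon\sqrt V+\epsilon V)+\tilde D_n .
\]
Apply Young's inequality to $\epsilon\sqrt V$, and use $\epsilon_n\to0$ to absorb $\epsilon V$. With new constants,
\begin{equation}\label{eq.V}
V_{n+1}\le(1-c\gamma_n)V_n+C\gamma_n\epsilon_n^2+\tilde D_n .
\end{equation}

{\em (3) Rate and speed.} Put $W_n=V_n/\epsilon_n^2$ and $D_n=\tilde D_n/\epsilon_{n+1}^2$. By \eqref{eq.gains}, $\epsilon_n^2/\epsilon_{n+1}^2\le1+C\gamma_n\epsilon_n$. So \eqref{eq.V} gives, again with new constants,
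\begin{gather*}
W_{n+1}\le(1-c\gamma_n)W_n+C\gamma_n+D_n,\\
|D_n|\le C\frac{\gamma_n}{\epsilon_n}\big(\sqrt{W_n}+\sqrt{\epsilon_n}\,W_n\big).
\end{gather*}
Here $\gamma_n/\epsilon_n=\sqrt{\gamma_n/\ln(n+1)}$. Moreover $\gamma_n\to0$ and $\gamma_n\ge\tau_n\ge\tau_1/n$. Lemma \ref{lem.drift} applies with $\theta_n=\sqrt{\epsilon_n}$. Thus, a.s., for all but finitely many $n$,
\[
|\bx_n-\br_n|+|\bv_n|\le C\epsilon_n .
\]
On this event $\bx_n$ is bounded and $\bar\ell_n\to0$, so eventually $s_{i,n}=\rho$. Then \eqref{eq.probe} and \eqref{eq.move} give $|u_i|\le\rho+C$. The earlier rounds involve finitely many input values, so $u_i$ is bounded on $[0,\infty)$. Within a late round, $x_i$ and $r^*$ move by at most $C\tau_n\le C\epsilon_n$. This proves \eqref{eq.main}.

\subsection{Proof of Theorem \ref{thm.lower}}\label{app.lower}
Fix a unit vector $\nu\in\R^m$. We use the costs
\begin{equation}\label{eq.hard}
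f_1(a,t)=\tfrac12|a|^2-\beta(t)\nu^\top a+d(t)
\end{equation}
and $f_i(a,t)=|a|^2/2$ for $i\ge2$. Their minimizer is $r^*(t)=\beta(t)\nu/N$. For parts (1) and (2) we draw $\beta$ and $d$ at random, independently of the seed, and apply Le Cam's two-point method \cite{Tsybakov09} on many short blocks.

{\em (1) Construction.} Choose indices with $n_{k+1}\ge2n_k$. In part (2), choose them so that $\inf_k\epsilon_{n_k}>0$ as well. Choose positive integers $B_k$ such that every positive integer occurs infinitely often. Put
\[
\eta_k=\min\{1,\epsilon_{n_k}\},\qquad J_k=\lceil\eta_k/\tau_{n_k}\rceil,\qquad a_k=\frac1{40B_k}.
\]
Epoch $k$ consists of the rounds $n_k\le n<2n_k$. Cut it into $\lfloor n_k/J_k\rfloor$ blocks of $J_k$ rounds and a remainder. Since $\tau_n\ge\tau_1/n$, we have $J_k\le1+(n_k/\tau_1)^{2/3}(\ln(n_k+1))^{1/3}$. So there are at least $n_k^{1/4}$ blocks when $k$ is large. Assumption \ref{as.sample} gives $2\tau_n\ge\tau_{n_k}$ in the epoch, so each block $[T,T+\Theta]$ has $\Theta\ge\eta_k$. On it, set
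\[
\beta=\sigma\beta_0,\qquad\beta_0(t)=a_k\eta_k\sin^2\big(\pi(t-T)/\Theta\big),
\]
with an independent uniform sign $\sigma$ for each block. Outside the blocks set $\beta=0$. Then $\beta$ is continuously differentiable, $|\beta|\le1$, and $|\dot\beta|\le\pi a_k\le1$ in epoch $k$.

Let $\psi(w)=\cos(\pi w/2)$ on $[-1,1]$ and $\psi=0$ elsewhere. Let $d$ be continuous, with $d(0)=0$, and affine between consecutive sampling instants. Its slopes are independent of each other and of the signs, with density $\psi^2$. Every realization of \eqref{eq.hard} lies in $\mathcal Q$. Since $\int\psi^2=1$ and $\int(\psi')^2=\pi^2/4$, for $|\alpha|\le1/20$ we have
\begin{align}
&\int\psi(w+\alpha)\psi(w-\alpha)\,dw\nonumber\\
&\quad=1-\frac12\int\big(\psi(w+\alpha)-\psi(w-\alpha)\big)^2dw\nonumber\\
&\quad\ge1-\pi^2\alpha^2/2\ge e^{-10\alpha^2}.\label{eq.aff}
\end{align}

{\em (2) One block.} Drop the index $k$ from $\eta,J,a,B$. Call a block \emph{good} if $x_1$ is $B$-Lipschitz on it and $|x_1-r^*|<a\eta/N$ throughout it. Condition on the seed and on all signs and slopes before the block.

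The block has $2J$ sampling intervals. Over the $j$-th one, let $Z_j$ and $\alpha_j$ be the difference quotients of
\[
f_1(x_1(t),t)-\tfrac12|x_1(t)|^2\qquad\text{and}\qquad\beta_0(t)\nu^\top x_1(t),
\]
respectively. Then $Z_j+\sigma\alpha_j$ is the slope of $d$ on that interval. The reading at time $T$ does not depend on $\sigma$, and the other agents' readings are functions of their positions. Hence the motion on the $j$-th interval, and with it $\alpha_j$, is a function of $Z_1,\dots,Z_{j-1}$ that does not depend on $\sigma$. Given $\sigma$, the vector $Z$ therefore has density
\[
P_\sigma(Z)=\prod_{j=1}^{2J}\psi^2(Z_j+\sigma\alpha_j).
\]

Let $\Gamma_\sigma$ be the set of $Z$ for which the block is good when the sign is $\sigma$. At the midpoint of the block the two possible minimizers are $2a\eta/N$ apart, so $\Gamma_+$ and $\Gamma_-$ are disjoint. On either set $|x_1|\le2a\eta/N\le a\eta$, and therefore
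\[
|\alpha_j|\le\pi a\cdot a\eta+a\eta B\le2aB\eta=\eta/20 .
\]
Define the probability density $Q_\sigma$ like $P_\sigma$, but with each $\alpha_j$ clipped to $[-\eta/20,\eta/20]$. Then $Q_\sigma=P_\sigma$ on $\Gamma_\sigma$. Integrating from the last coordinate to the first and using \eqref{eq.aff},
\[
\int\sqrt{Q_+Q_-}\ge e^{-J\eta^2/20}.
\]
By the Cauchy--Schwarz inequality, $\int\min\{Q_+,Q_-\}\ge\frac12e^{-J\eta^2/10}$. The conditional probability that the block is good is thus
\begin{align*}
\frac12\sum_{\sigma}\int_{\Gamma_\sigma}Q_\sigma&\le1-\frac12\int\min\{Q_+,Q_-\}\\
&\le1-\tfrac15(n_k+1)^{-1/10},
\end{align*}
where we used $J\eta^2\le\eta^3/\tau_{n_k}+1\le\ln(n_k+1)+1$.

{\em (3) All blocks.} By successive conditioning, for large $k$ the probability that every block of epoch $k$ is good is at most
\[
\exp\big(-\tfrac15n_k^{1/4}(n_k+1)^{-1/10}\big).
\]
This is summable in $k$. So, a.s., every late epoch contains a block that is not good. By Fubini's theorem, there is a fixed realization of $(\beta,d)$ for which this holds for almost every seed.

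For such a seed, suppose that $|u_1|\le B$ for some integer $B$. Every late epoch with $B_k=B$ then contains a time at which
\[
|x_1(t)-r^*(t)|\ge\frac{\eta_k}{40BN}.
\]
In part (1), $\eta_k=\epsilon_{n_k}$ for large $k$, and $\epsilon(t)\le2\epsilon_{n_k}$ throughout epoch $k$. In part (2), $\inf_k\eta_k>0$. Both parts follow.

{\em (4) Deterministic algorithms.} Run the algorithm on \eqref{eq.hard} with $\beta=d=0$. If it fails there, part (3) is proved. Otherwise the path $\hat x_1(t)$ of agent $1$ tends to zero and is $B$-Lipschitz for some $B\ge1$. Now take $\beta=1/B$ and $d(t)=\nu^\top\hat x_1(t)/B$. This problem lies in $\mathcal Q$, and along the old paths it produces the old readings. By induction over the sampling instants, the algorithm repeats those paths. Hence $x_1(t)\to0$, whereas $r^*=\nu/(BN)\neq0$.

\end{document}
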